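# Sharp Worst-Case Complexity of Inexact Newton-Type Projection Methods with Residual-Based Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue recently studied an inertial inexact Newton-type projection method for equations $F(x)=0$, in which the Newton system is regularized by $\|F\|^\lambda$ with a free power $\lambda>0$. We ask which power is best. Suppose that $F$ is monotone, that $F$ and its Jacobian are Lipschitz continuous, that the Jacobian is the Newton matrix, and that the linear systems are solved to a fixed positive relative tolerance. For every $\lambda$, we determine the exact order of the number of iterations needed to reach $\|F\|\le\epsilon$ with the best line search. The worst case is taken over problems, dimensions and admissible inexact solutions. The unique best power is $\lambda=1/\sqrt3$, with complexity $\Theta(\epsilon^{-(3-\sqrt3)})$, whereas $\lambda=1/2$ and $\lambda=1$ give the exponents $4/3$ and $5/2$. No nondecreasing doubling function of the residual norm that vanishes at zero improves on $3-\sqrt3$. If the function may depend on $\epsilon$, with these properties holding uniformly, the best exponent is $6/5$. For Xue's line search, the worst-case order is $\epsilon^{-2-4\lambda}$ rather than the stated $\epsilon^{-2}$, already on linear equations in eight unknowns.

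**Keywords** Monotone and quasar-monotone equations, Newton-type projection method, Regularization parameter, Line search, Iteration complexity, Lower bounds

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and has a nonempty zero set $\Omega$. The mapping is *quasar-monotone* if
$$F(x)^\top(x-x^*)\ge0\qquad\text{for all }x\in\mathbb R^n,\ x^*\in\Omega. \tag{1.2}$$
This holds in particular when $F$ is *monotone*, that is, when $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$. An $\epsilon$-approximate solution is a point with $\|F(x)\|\le\epsilon$. We call a matrix $M$ positive semidefinite if $d^\top Md\ge0$ for all $d$, without requiring symmetry.

Solodov and Svaiter [13] globalized Newton's method for monotone equations as follows. One solves $(M_k+\nu_kI)d=-F(x_k)$ to a relative tolerance, searches along $d$ for a hyperplane separating $x_k$ from $\Omega$, and projects onto it. Tying $\nu_k$ to the residual norm and letting the tolerance vanish gives local superlinear convergence under suitable regularity conditions [13, 19].

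Global complexity bounds for this scheme are recent. Yin et al. [15] obtained the bound $O(\epsilon^{-4})$ for an inertial-relaxed version; we rely on the account of that work in [14]. Xue [14] modified the line search and stated the bound $O(\epsilon^{-2})$ for quasar-monotone mappings, with
$$\nu_k=\xi_k\|F(\tilde x_k)\|^\lambda ,$$
where $\tilde x_k$ is the inertial point and $\xi_k$ lies in a fixed positive interval. The power $\lambda>0$ is arbitrary in that analysis and equals $1$ in the experiments.

In convex minimization the role of this power is understood. Mishchenko [10] and Doikov and Nesterov [6] showed that $\lambda=1/2$ reproduces the global rate of cubic regularization with one linear solve per iteration; see also [5]. For monotone equations with a Lipschitz Jacobian, the corresponding benchmark is the Newton proximal extragradient method of Monteiro and Svaiter [11]. It couples $\nu_k$ to the length of the step and needs $O(\epsilon^{-1})$ outer iterations. Accelerated methods reach the optimal order $\epsilon^{-2/5}$, in some cases up to logarithms [9, 16, 18]. The extragradient method needs $O(\epsilon^{-2})$ iterations [4], and the effect of inexact Jacobians is studied in [1]. These results do not determine what can be achieved when $\nu_k$ is read off from the residual.

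We therefore ask: *which power $\lambda$, or more generally which function of the residual norm, gives the best complexity for a Newton-type projection method?* Define
$$\kappa(\lambda):=\begin{cases}\dfrac{2}{1+\lambda}, & 0<\lambda\le 1/\sqrt3,\\[2mm] 3-\dfrac1\lambda, & 1/\sqrt3\le\lambda\le 2/3,\\[2mm] 3\lambda-\dfrac12, & \lambda\ge 2/3.\end{cases} \tag{1.3}$$
Throughout, the relative tolerance is fixed and positive, the worst case includes the choice of inexact solutions, and the inertia and relaxation parameters are constant and lie in the usual range (2.1). In (i)–(iii), $F$ is monotone, $F$ and its Jacobian are Lipschitz continuous, and $M_k$ is the Jacobian.

(i) With the line search of [13], and with every trial point tested for termination, the method needs $O(\epsilon^{-\kappa(\lambda)})$ iterations. No line search improves this order (Theorems 3.1 and 4.1). The function $\kappa$ has the unique minimizer $1/\sqrt3$, with value $3-\sqrt3\approx1.268$.

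(ii) No rule $\nu_k=\xi_k\varphi(\|F(\tilde x_k)\|)$ with $\varphi$ regular (Definition 2.1) has an exponent below $3-\sqrt3$ (Theorem 4.2). Thus, in contrast with minimization, these rules cannot match the step-coupled benchmark.

(iii) For uniformly regular rules that depend on $\epsilon$, the best exponent is $6/5$. It is attained by $\nu_k=\xi_k\epsilon^{1/5}\|F(\tilde x_k)\|^{1/3}$ (Theorems 3.1 and 4.2).

(iv) For Lipschitz quasar-monotone mappings and arbitrary bounded positive semidefinite $M_k$, the best exponent over all line searches is $2+4\lambda$. With the line search and stopping test of [14], this exponent is attained even when $F$ is linear and $M_k$ is its Jacobian (Theorems 3.2 and 4.3).

| $\lambda$ | $1/2$ | $1/\sqrt3$ | $2/3$ | $5/6$ | $1$ |
|---|---|---|---|---|---|
| Exponent with the best line search | $4/3$ | $3-\sqrt3$ | $3/2$ | $2$ | $5/2$ |
| Exponent of the method of [14] | $4$ | $2+4/\sqrt3$ | $14/3$ | $16/3$ | $6$ |

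Table 1: Exact worst-case exponents when $M_k$ is the Jacobian

For this family of methods, we know of no earlier bound below $\epsilon^{-2}$ and no earlier matching lower bound. The faster methods of [9, 11, 16, 18] lie outside the family, and our lower bounds show that tuning cannot close the gap to them.

Section 2 states the method, and Section 3 proves the upper bounds. Section 4 constructs the test problems that give the lower bounds. Section 5 concludes.

## 2 Algorithm

We leave the regularization rule and the line search unspecified, so that the lower bounds cover all choices. Fix $p\in(0,1)$, $0<\xi_{\min}\le\xi_{\max}$, a *rule* $\varphi:(0,\infty)\to(0,\infty)$, and parameters
$$0\le\alpha<1,\qquad 0<\rho<\bar\rho(\alpha):=\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}. \tag{2.1}$$
This is the range used in [3] and [14, Theorem 3.1], for constant inertia. Note that $\bar\rho(\alpha)\le2$.

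---

**Algorithm 1** Inexact Newton-type projection method

**Step 0.** Take $x_{-1}=x_0$ and $\epsilon\in(0,1]$, and set $k:=0$. The method stops as soon as it evaluates $F$ at an $\epsilon$-approximate solution.

**Step 1.** Set $\tilde x_k=x_k+\alpha(x_k-x_{k-1})$. Evaluate $F(x_k)$ and $g_k:=F(\tilde x_k)$, and put $G_k:=\|g_k\|$.

**Step 2.** Choose $\xi_k\in[\xi_{\min},\xi_{\max}]$ and a positive semidefinite matrix $M_k$. Set $\nu_k=\xi_k\varphi(G_k)$ and obtain any $d_k$ such that
$$\|q_k\|\le p\,\nu_k\|d_k\|,\qquad q_k:=g_k+(M_k+\nu_kI)d_k. \tag{2.2}$$

**Step 3.** Write $z_k(t):=\tilde x_k+td_k$ and $P_k(t):=-F(z_k(t))^\top d_k$. Evaluate $F$ at any points $z_k(t)$ with $t>0$, and select $t_k>0$ with $P_k(t_k)>0$. Put $z_k:=z_k(t_k)$.

**Step 4.** Set
$$x_{k+1}=\tilde x_k-\rho\,\delta_k\frac{F(z_k)}{\|F(z_k)\|},\qquad \delta_k:=\frac{t_kP_k(t_k)}{\|F(z_k)\|}. \tag{2.3}$$
Increase $k$ by one and go to Step 1.

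---

A direction satisfying (2.2) is called *admissible*, and we write $r_k:=\|d_k\|$. The number $\delta_k$ is the distance from $\tilde x_k$ to the separating hyperplane.

By a *line search* we mean any way of carrying out Step 3. Two examples matter here, both with $\tau\in(0,1)$. The search of Solodov and Svaiter [13] takes the largest $t\in\{1,\tau,\tau^2,\dots\}$ with
$$P_k(t)\ge\sigma(1-p)\nu_kr_k^2, \tag{2.4}$$
where $\sigma\in(0,1)$. The search of Xue [14] takes the largest $t\in\{\gamma,\gamma\tau,\gamma\tau^2,\dots\}$ with
$$P_k(t)\ge t\max\{\sigma_1\|F(z_k(t))\|\,r_k,\ \sigma_2r_k^2\}, \tag{2.5}$$
where $\gamma,\sigma_1,\sigma_2>0$. We also allow $\sigma_1=0$, which gives the search of [17] used in [15].

**Definition 2.1** A rule $\varphi$ is *regular* if it is nondecreasing, $\varphi(G)\to0$ as $G\downarrow0$, and $\varphi(2G)\le C_\varphi\varphi(G)$ for some $C_\varphi$ and all $G>0$. A family $\{\varphi_\epsilon\}_{0<\epsilon\le1}$ of regular rules is *uniformly regular* if one constant $C_\varphi$ serves for all members and $\sup_\epsilon\varphi_\epsilon(G)\to0$ as $G\downarrow0$.

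The rules $G^\lambda$, $\min\{G^\lambda,\zeta\}$ with $\zeta>0$, and $\max\{G,G^{1/2}\}$ are regular. The family $\epsilon^{1/5}G^{1/3}$ is uniformly regular.

The following standard lemma shows that the method is well defined.

**Lemma 2.1** If $g_k\ne0$, then admissible directions exist. Each of them is nonzero and satisfies
$$P_k(0)\ge(1-p)\nu_kr_k^2,\qquad (1-p)\nu_kr_k\le G_k\le(\|M_k\|+2\nu_k)r_k. \tag{2.6}$$
The searches (2.4) and (2.5) terminate.

**Proof.** The matrix $M_k+\nu_kI$ is nonsingular, so the exact solution is admissible. The identity $g_k=q_k-(M_k+\nu_kI)d_k$ gives the last inequality in (2.6), and hence $d_k\neq0$. Its inner product with $-d_k$ gives the first inequality, and the Cauchy–Schwarz inequality then gives the second. By continuity of $F$, both tests hold for all small $t$. $\square$

**Remark 2.1** The method of [14] also requires $\|q_k\|\le p\sqrt n$. The runs in Section 4 satisfy this when $\epsilon$ is small. That method tests the residual only at $x_k$, $\tilde x_k$ and $z_k$, and Theorems 3.2 and 4.3 cover this stopping test as well.

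We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ may depend on the fixed parameters of the method and on the problem constants $L,H,R$ introduced below. It never depends on $n$, $k$ or $\epsilon$.

## 3 Convergence Result

The upper bounds use the following assumption.

**Assumption 3.1** The mapping $F$ is quasar-monotone and $L$-Lipschitz continuous, $\operatorname{dist}(x_0,\Omega)\le R$, and $\|M_k\|\le L$ for all $k$.

### 3.1. Boundedness and Summability

The next lemma uses the Lyapunov function of Alvarez and Attouch [2] in its relaxed form [3]. Alternative (b) is added for use in Section 4.

**Lemma 3.1** Let $(\alpha,\rho)$ satisfy (2.1), and put $\theta:=2/\rho-1$. There is $B=B(\alpha,\rho)\ge1$ with the following property. Let $y_{-1}=y_0,y_1,\dots,y_K$ be vectors, let $\tilde y_k:=y_k+\alpha(y_k-y_{k-1})$, and let $b\ge\|y_0\|$. Suppose that each $k\in\{0,\dots,K-1\}$ satisfies at least one of

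(a) $\|y_{k+1}\|^2\le\|\tilde y_k\|^2-\theta\|y_{k+1}-\tilde y_k\|^2$;

(b) $\max\{\|\tilde y_k\|,\|y_{k+1}\|\}\le b$.

Then $\|\tilde y_k\|\le Bb$ for all $k\le K$. If (a) always holds, then also $\sum_{k<K}\|y_{k+1}-\tilde y_k\|^2\le B^2b^2$.

**Proof.** Put $\Delta_k:=y_k-y_{k-1}$. We have
$$\|\tilde y_k\|^2=(1+\alpha)\|y_k\|^2-\alpha\|y_{k-1}\|^2+\alpha(1+\alpha)\|\Delta_k\|^2 \tag{3.1}$$
and
$$\|y_{k+1}-\tilde y_k\|^2=\|\Delta_{k+1}-\alpha\Delta_k\|^2\ge(1-\alpha)\|\Delta_{k+1}\|^2-\alpha(1-\alpha)\|\Delta_k\|^2 .$$
Let $\mu:=\alpha(1+\alpha)+\theta\alpha(1-\alpha)$ and $m:=\theta(1-\alpha)-\mu$. The inequality $\rho<\bar\rho(\alpha)$ is equivalent to $m>0$. For $\Gamma_k:=\|y_k\|^2-\alpha\|y_{k-1}\|^2+\mu\|\Delta_k\|^2$, the two displays give
$$\Gamma_{k+1}-\Gamma_k+m\|\Delta_{k+1}\|^2\le\|y_{k+1}\|^2-\|\tilde y_k\|^2+\theta\|y_{k+1}-\tilde y_k\|^2. \tag{3.2}$$

In case (a), $\Gamma_{k+1}\le\Gamma_k$. In case (b), the right-hand side of (3.2) is at most $(1+4\theta)b^2$. Hence either $\Gamma_{k+1}\le\Gamma_k$, or $m\|\Delta_{k+1}\|^2\le(1+4\theta)b^2$. The latter implies $\Gamma_{k+1}\le Cb^2$, where $C:=1+\mu(1+4\theta)/m$.

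Since $\Gamma_0\le b^2$, we obtain $\Gamma_k\le Cb^2$ for all $k\le K$. Thus $\|y_k\|^2\le\alpha\|y_{k-1}\|^2+Cb^2$, and $\|y_k\|^2\le Cb^2/(1-\alpha)$ by induction. This also bounds $\tilde y_k$.

If (a) always holds, summing (3.2) gives
$$m\sum_{k<K}\|\Delta_{k+1}\|^2\le\Gamma_0-\Gamma_K\le b^2+\alpha\|y_{K-1}\|^2 .$$
The last claim follows from $\|y_{k+1}-\tilde y_k\|^2\le2\|\Delta_{k+1}\|^2+2\|\Delta_k\|^2$. $\square$

**Corollary 3.1** Let $F$ be quasar-monotone, and let $x^*\in\Omega$ satisfy $\|x_0-x^*\|\le R$. For every line search,
$$\|\tilde x_k-x^*\|\le BR,\qquad \sum_k\delta_k^2\le B^2R^2/\rho^2. \tag{3.3}$$

**Proof.** By (1.2), $F(z_k)^\top(\tilde x_k-x^*)\ge F(z_k)^\top(\tilde x_k-z_k)=\delta_k\|F(z_k)\|$. Therefore (2.3) gives
$$\|x_{k+1}-x^*\|^2\le\|\tilde x_k-x^*\|^2-\rho(2-\rho)\delta_k^2 .$$
As $\|x_{k+1}-\tilde x_k\|=\rho\delta_k$, this is alternative (a) for $y_k=x_k-x^*$. $\square$

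Under Assumption 3.1, it follows that $G_k\le LBR$. For the rules $G^\lambda$ and $\epsilon^{1/5}G^{1/3}$, every completed iteration therefore satisfies
$$\epsilon<G_k\lesssim1,\qquad \nu_k\lesssim1,\qquad \nu_kr_k\lesssim G_k\lesssim r_k, \tag{3.4}$$
where the last two estimates come from (2.6).

### 3.2. Iteration-Complexity Analysis

By (3.3), a lower bound on $\delta_k$ gives an upper bound on the number of iterations. We first treat Jacobian matrices.

**Assumption 3.2** The Jacobian $\nabla F$ is $H$-Lipschitz continuous for some $H>0$, and $M_k=\nabla F(\tilde x_k)$.

Step 2 then requires $\nabla F(\tilde x_k)$ to be positive semidefinite. This is automatic for monotone $F$. For other quasar-monotone mappings it is a hypothesis on the run.

**Lemma 3.2** Let Assumptions 3.1 and 3.2 hold, and use the search (2.4). Every completed iteration satisfying (3.4) obeys at least one of the estimates
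$$\delta_k\gtrsim\max\Big\{G_k,\ \frac{\epsilon}{\nu_k}\Big\}, \tag{3.5}$$
$$\delta_k\gtrsim\frac{\max\{\nu_k^3,\ \nu_k^{3/2}\epsilon^{3/4}\}}{G_k}. \tag{3.6}$$

**Proof.** We drop the index $k$, except in $t_k$. Since $Md=q-g-\nu d$, Taylor's formula gives
$$\|F(z(t))-(1-t)g-t(q-\nu d)\|\le\tfrac H2t^2r^2 . \tag{3.7}$$
By (2.2) and (2.6), it follows that
$$P(t)\ge(1-p)\nu r^2-\tfrac H2t^2r^3\qquad(0\le t\le1).$$
Hence (2.4) holds whenever $t\le 1$ and $t^2r\le Q_0\nu$, where $Q_0:=2(1-\sigma)(1-p)/H$. The first trial point did not stop the method, so
$$\epsilon<\|F(z(1))\|\le2\nu r+\tfrac H2r^2. \tag{3.8}$$
We distinguish two cases.

(i) Suppose that $r\le Q_0\nu$. Then $t_k=1$, and (3.8) gives $\epsilon<\|F(z)\|\lesssim\nu r$. By (2.4), $\delta\gtrsim r$. Since $r\gtrsim\epsilon/\nu$ and $r\gtrsim G$, we obtain (3.5).

(ii) Suppose that $r>Q_0\nu$. Then (3.8) gives $r^2\gtrsim\epsilon$, so $r\gtrsim\underline r:=\max\{\nu,\sqrt\epsilon\}$. The accepted step satisfies $\tau\sqrt{Q_0\nu/r}\le t_k\le1$. By (3.7) and $\nu r\lesssim G$, we have $\|F(z)\|\lesssim G+t_k^2r^2$. Consequently,
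$$\delta\gtrsim\frac{t_k\nu r^2}{G+t_k^2r^2}\gtrsim\min\Big\{\frac{t_k\nu r^2}{G},\frac{\nu}{t_k}\Big\}\gtrsim\min\Big\{\frac{(\nu\underline r)^{3/2}}{G},\ \nu\Big\}.$$
Moreover, $\nu^2\lesssim\nu r\lesssim G$ and $\epsilon<G$, so $\underline r^2\lesssim G$. Thus $(\nu\underline r)^{3/2}/G\le\nu\underline r^2/G\lesssim\nu$. We conclude that $\delta\gtrsim(\nu\underline r)^{3/2}/G$, which is (3.6). $\square$

**Theorem 3.1** Let Assumptions 3.1 and 3.2 hold, and use the search (2.4).

(i) For $\varphi(G)=G^\lambda$ with $\lambda>0$, Algorithm 1 stops within $O(\epsilon^{-\kappa(\lambda)})$ iterations.

(ii) For $\varphi(G)=\epsilon^{1/5}G^{1/3}$, it stops within $O(\epsilon^{-6/5})$ iterations.

**Proof.** (i) Estimate (3.5) gives $\delta_k\gtrsim\max\{G_k,\epsilon G_k^{-\lambda}\}\ge\epsilon^{1/(1+\lambda)}$. Estimate (3.6) gives $\delta_k\gtrsim f(G_k)$, where
$$f(G):=\max\{G^{3\lambda-1},\ G^{3\lambda/2-1}\epsilon^{3/4}\},\qquad \epsilon<G\lesssim1 .$$

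- If $\lambda\le1/2$, then $f(G)\ge G^{3\lambda-1}\gtrsim G^{1/2}\ge\epsilon^{1/2}\ge\epsilon^{1/(1+\lambda)}$.
- If $1/2\le\lambda\le2/3$, the first term of $f$ increases with $G$ and the second does not. They agree at $G=\epsilon^{1/(2\lambda)}$, so $f(G)\ge\epsilon^{(3-1/\lambda)/2}$.
- If $\lambda\ge2/3$, the second term gives $f(G)\ge\epsilon^{(3\lambda-1/2)/2}$.

Now $3-1/\lambda\ge2/(1+\lambda)$ exactly when $3\lambda^2\ge1$, and $3\lambda-1/2\ge2/(1+\lambda)$ for $\lambda\ge2/3$. Hence $\delta_k^2\gtrsim\epsilon^{\kappa(\lambda)}$ at every completed iteration, and (3.3) proves the claim.

(ii) Estimate (3.5) gives $\delta_k\gtrsim\max\{G_k,\epsilon^{4/5}G_k^{-1/3}\}\ge\epsilon^{3/5}$. Estimate (3.6) gives $\delta_k\gtrsim\nu_k^3/G_k\asymp\epsilon^{3/5}$. Apply (3.3) again. $\square$

Without Assumption 3.2 the exponent is larger.

**Theorem 3.2** Let Assumption 3.1 hold, let $\varphi(G)=G^\lambda$, and use (2.4) or (2.5). Algorithm 1 stops within $O(\epsilon^{-2-4\lambda})$ iterations. This remains true if rejected trial points are not tested for termination.

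**Proof.** For $0<t\le\max\{1,\gamma\}$, Lipschitz continuity, (2.6) and (3.4) give
$$P_k(t)\ge\big((1-p)\nu_k-Lt\big)r_k^2,\qquad \|F(z_k(t))\|\le G_k+Ltr_k\lesssim r_k .$$
Thus both tests accept every trial step below a fixed positive multiple of $\nu_k$. Since $\nu_k\lesssim1$, we get $t_k\gtrsim\nu_k$. Either test then yields $P_k(t_k)\gtrsim\nu_kr_k^2$. Hence
$$\delta_k\gtrsim\nu_k^2r_k\gtrsim G_k^{1+2\lambda}>\epsilon^{1+2\lambda},$$
and (3.3) completes the proof. $\square$

**Remark 3.1** For the search (2.5), this is the order that the argument of [14] gives when its constants are tracked. The lower bound on the step size in [14, Lemma 3.3] is proportional to $\epsilon^\lambda$, and its inverse fourth power multiplies $\epsilon^{-2}$ in [14, Theorem 3.4]. Theorem 4.3 shows that this factor cannot be removed.

## 4 Worst-Case Test Problems

All problems in this section are monotone and satisfy Assumption 3.1 with $L=R=1$. We run Algorithm 1 without its stopping test and bound the residuals from below. The line search may use complete knowledge of $F$. The factors $\xi_k$ may be chosen in any way.

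### 4.1. Construction of the Test Problems

Each problem has up to three blocks:

- a slow rotation, which the method must damp;
- a fast rotation of small amplitude, which fixes the residual norm and hence $\nu_k$;
- a one-sided barrier, which rules out long steps.

Slow rotations are the classical hard examples for proximal and extragradient methods [7, 8]. The barrier uses one new coordinate per iteration, as resisting oracles do [12]. The main difficulty is to keep the amplitude of the fast rotation within fixed bounds for every line search.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $\langle y,y'\rangle=\operatorname{Re}(y^*y')$ and norm $|y|$. For $x=(u,v,w)\in\mathbb C\times\mathbb C^3\times\mathbb R^N$, let
$$F(u,v,w)=\big(\mathrm i a u,\ \mathrm i\omega v,\ \psi(w)\big),\qquad x_0=\big(\tfrac12,\ (s,0,0),\ 0\big), \tag{4.1}$$
where $a,\omega\in(0,1]$ and $s\in(0,\frac12]$. The function $\psi$ acts coordinatewise. It is nondecreasing and $1$-Lipschitz, and it vanishes on $(-\infty,0]$. The integer $N$ exceeds every iteration index considered, and $e_0,\dots,e_{N-1}$ is the standard basis of $\mathbb R^N$. When $\psi\equiv0$ we omit the third block, so that $n=8$.

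The mapping $F$ is monotone and $1$-Lipschitz, $F(0)=0$, and $\|x_0\|\le1$. We always use the matrix $M_k=\operatorname{diag}(\mathrm ia,\mathrm i\omega I,0)$, which is skew-symmetric over $\mathbb R$ and hence positive semidefinite. If $\psi$ is differentiable, it is the Jacobian at every point with $w\le0$.

The directions are built from a unit vector $h_k\in\mathbb C^3$ such that
$$|h_k^*v_k|\le|h_k^*\tilde v_k|=s. \tag{4.2}$$
Split $\tilde v_k=v_k'+v_k''$, where $v_k':=(h_k^*\tilde v_k)h_k$, and set
$$d_k:=\Big(-\frac{\mathrm ia\,\tilde u_k}{\nu_k+\mathrm ia},\ \ -v_k'-\frac{\mathrm i\omega\,v_k''}{\nu_k+\mathrm i\omega},\ \ s\,e_k\Big). \tag{4.3}$$
This differs from the exact solution in two ways. The regularization is omitted along $h_k$, and a component along $e_k$ is added.

**Lemma 4.1** Let $\varphi$ be regular. There are positive constants $A$, $C$ and $c_0$, depending only on $p,\alpha,\rho,\xi_{\min},\xi_{\max}$ and $C_\varphi$, with the following property. Suppose that
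$$0<s\le c_0,\qquad 0<\omega\le1,\qquad \bar\nu:=\varphi(\omega s)\le c_0\omega,\qquad a:=A\bar\nu s .$$
For every line search, as long as $|\tilde u_0|,\dots,|\tilde u_k|\ge\frac14$, the directions (4.3) can be used through iteration $k$, and the following hold.

(i) A vector $h_k$ with (4.2) exists, $\tilde w_k\le0$, and $d_k$ is admissible.

(ii) $\|F(x_k)\|\ge\omega s$, and for all $t\ge0$,
$$\|F(z_k(t))\|\ge\max\{\bar\nu s,\ |1-t|\,\omega s,\ \psi(ts)\}.$$

(iii) $\nu_k\le C\bar\nu$, and $P_k(t)=S_k-s\psi(ts)$ with $0<S_k\le\nu_kr_k^2\le C\bar\nu s^2$.

(iv) The number $\hat\delta_k:=t_kS_k/\|F(z_k)\|$ satisfies $\hat\delta_k\le Cs$. If $t_k\le\frac12$, then $\hat\delta_k\le Ct_k\bar\nu s/\omega$.

(v) $|u_{k+1}|^2\ge|\tilde u_k|^2-4\hat\delta_k^2$.

**Proof.** For $Q\ge1$, put $\Phi(Q):=\max\{1,\xi_{\max}\}\,C_\varphi^{\lceil\log_2Q\rceil}$. Then $G_k\le Q\omega s$ implies $\nu_k\le\Phi(Q)\bar\nu$. Let $\rho':=(\rho+\bar\rho(\alpha))/2$, $\chi:=\rho'/\rho-1>0$ and $B:=B(\alpha,\rho)$. Define, in this order,
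$$Q_1:=\frac3p,\qquad A:=\frac{12\,\Phi(2Q_1)}{p},\qquad Q_2:=\frac{AB}{\xi_{\min}},\qquad Q_3:=2+Q_2\big(1+\sqrt{2/\chi}\big),$$
$$Q_4:=5Q_3^2\,B(\alpha,\rho'),\qquad c_0:=\min\Big\{\frac12,\ \frac1{AB},\ \frac{\xi_{\min}}A,\ \frac1{\Phi(2Q_4)}\Big\}.$$
In particular, $a\le1$. We prove the lemma by induction, together with the following invariants:

- (I1) $|v_k|\ge s$, and a unit vector $h_k$ with (4.2) exists.
- (I2) $|\tilde v_k|\le Q_4s$.
- (I3) $w_k\le w_{k-1}\le0$, and both vectors vanish in the coordinates of index at least $k$.

They hold for $k=0$ with $h_0=(1,0,0)$. Assume them at iteration $k$. We drop the index $k$ where no confusion can arise and proceed in five parts.

*Part 1: the size of $\nu$.* By (I3), $\tilde w\le w_k\le0$, so $\psi(\tilde w)=0$. Corollary 3.1 gives $|\tilde u|\le B$, whence $a|\tilde u|\le ABc_0\,\omega s\le\omega s$. Since $|\tilde v|\ge s$,
$$\omega s\le G\le2\omega|\tilde v|. \tag{4.4}$$
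With (I2) and the choice of $c_0$, this gives
$$a\le\xi_{\min}\bar\nu\le\nu\le\Phi(2Q_4)\bar\nu\le\omega. \tag{4.5}$$

*Part 2: admissibility.* Write $d=(d_u,d_v,se_k)$ and $d_v=-v'+d''$. By (4.5) and $\frac14\le|\tilde u|\le B$,
$$\frac{a}{6\nu}\le|d_u|\le Q_2s,\qquad \frac{|v''|}{\sqrt2}\le|d''|\le|v''|,\qquad \frac{|\tilde v|}{\sqrt2}\le|d_v|\le|\tilde v|. \tag{4.6}$$
Substituting (4.3) into the definition of $q$ gives $q=(0,-\nu v',\nu se_k)$, so $\|q\|\le\sqrt2\,\nu s$.

If $|\tilde v|\ge Q_1s$, then $|d_v|\ge2s/p$. Otherwise (4.4) gives $\nu\le\Phi(2Q_1)\bar\nu$, and then $|d_u|\ge a/(6\nu)\ge2s/p$. In both cases
$$2s/p\le r\le(Q_2+Q_4+1)s. \tag{4.7}$$
Hence $\|q\|\le p\nu r$, which proves (i).

*Part 3: the search ray.* Denote the first two blocks of $F$ by $F_u$ and $F_v$. They are skew-symmetric, and $v'$ is orthogonal to $v''$ over $\mathbb C$. Therefore, for every $t$,
$$P_u:=-\langle F_u(z(t)),d_u\rangle=\nu|d_u|^2,\qquad P_v:=-\langle F_v(z(t)),d_v\rangle=\nu|d''|^2 .$$
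By (I3), the third block of $F(z(t))$ is $\psi(ts)e_k$. Together with (4.5) and (4.7), this proves (iii) with $S=P_u+P_v$.

Next, $|F_u(z(t))|\ge P_u/|d_u|=\nu|d_u|\ge a/6\ge\bar\nu s$, and
$$h^*F_v(z(t))=\mathrm i\omega(1-t)\,h^*\tilde v. \tag{4.8}$$
These facts and $|v_k|\ge s$ prove (ii).

The Cauchy–Schwarz inequality gives $S\le\|F(z)\|r$. So if $t_k\le2$, then $\hat\delta\le2r\le2r^2/s$. If $t_k\ge2$, then $\|F(z)\|\ge t_k\omega s/2$ and $S\le\omega r^2$. In both cases,
$$\delta\le\hat\delta\le2r^2/s. \tag{4.9}$$
If $t_k\le\frac12$, then $\|F(z)\|\ge\omega s/2$, so $\hat\delta\le2t_k\nu r^2/(\omega s)$. With (4.5) and (4.7), this proves (iv).

*Part 4: the projection.* Write $x_{k+1}=\tilde x-\eta F(z)$, where $\eta:=\rho t_kP(t_k)/\|F(z)\|^2>0$. For each block $y\in\{u,v\}$, the vector $F_y(z)$ is orthogonal to $\tilde y+t_kd_y$. Thus $\langle F_y(z),\tilde y\rangle=t_kP_y$, and
$$|y_{k+1}|^2=|\tilde y|^2-2\eta t_kP_y+|y_{k+1}-\tilde y|^2. \tag{4.10}$$
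Since $P(t_k)\le S$ and $P_u\le S$, we have $\eta t_kP_u\le\rho\hat\delta^2$. This proves (v).

*Part 5: the invariants at $k+1$.* Invariant (I3) follows from $w_{k+1}=\tilde w-\eta\psi(t_ks)e_k$.

For (I1), identity (4.8) gives
$$h^*v_{k+1}=\big(1-\mathrm i\eta\omega(1-t_k)\big)\,h^*\tilde v_k .$$
The factor has modulus at least one, whatever the step size. Hence $|h^*v_{k+1}|\ge s\ge|h^*v_k|$, and
$$|h^*\tilde v_{k+1}|\ge(1+\alpha)|h^*v_{k+1}|-\alpha|h^*v_k|\ge|h^*v_{k+1}|\ge s .$$
Let $\vartheta:=s/|h^*\tilde v_{k+1}|\in(0,1]$. Choose a unit vector $h^\perp\in\mathbb C^3$ orthogonal over $\mathbb C$ to both $v_{k+1}$ and $\tilde v_{k+1}$. By continuity, there is $\beta\ge0$ for which $h_{k+1}:=\vartheta h+\beta h^\perp$ has norm one. This vector satisfies (4.2) at $k+1$.

For (I2), suppose first that $P_u\le\chi P_v$. Then
$$|v_{k+1}-\tilde v|^2\le\eta^2\|F(z)\|^2=\rho\,\eta t_kP(t_k)\le\rho'\eta t_kP_v .$$
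By (4.10), the block $v$ satisfies alternative (a) of Lemma 3.1 with $\rho'$ in place of $\rho$.

Suppose instead that $P_u>\chi P_v$. Then $|d''|\le Q_2s/\sqrt\chi$, and (4.6) gives $|\tilde v|\le Q_3s$ and $r\le Q_3s$. By (4.9),
$$|v_{k+1}|\le|\tilde v|+\rho\delta\le5Q_3^2s .$$
This is alternative (b) with $b=5Q_3^2s$.

One of the two alternatives has thus held at each iteration so far. Lemma 3.1 yields $|\tilde v_{k+1}|\le Q_4s$, which completes the induction. $\square$

**Lemma 4.2** In the setting of Lemma 4.1, suppose that $\hat\delta_k\le D$ at every iteration to which that lemma applies. Then it applies to all $k\le(1-\alpha)/(50D^2)$.

**Proof.** It applies to $k=0$. Let $1\le k\le(1-\alpha)/(50D^2)$, and suppose that it applies to all earlier iterations. Put $\ell_j:=|u_{j-1}|^2-|u_j|^2$, so that $\ell_0=0$. By (3.1), $|\tilde u_j|^2\ge|u_j|^2-\alpha\ell_j$. Lemma 4.1(v) then gives $\ell_{j+1}\le\alpha\ell_j+4D^2$ for $j<k$. Hence $\ell_j\le4D^2/(1-\alpha)$ for $j\le k$, and
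$$|\tilde u_k|^2\ge\frac14-\frac{4(k+1)D^2}{1-\alpha}\ge\frac14-\frac{8}{50}>\frac1{16}.\qquad\square$$

We say that a run *stays at level $\ell$ for $K$ iterations* if $\|F(x_k)\|\ge\ell$ and $\|F(z_k(t))\|\ge\ell$ for all $t\ge0$ and all integers $0\le k\le K$. For $\epsilon<\ell$, such a run needs more than $K$ iterations.

**Proposition 4.1** Let $\varphi$ be regular. There are $c,c_1\in(0,1)$, depending only on $p,\alpha,\rho,\xi_{\min},\xi_{\max}$ and $C_\varphi$, such that the following hold for $0<s\le c_1$, for every line search, and for suitable admissible directions.

(a) Let $\varphi(s)\le c_1$. On a linear problem in $\mathbb R^8$, with $M_k$ the Jacobian, the run stays at level $s\varphi(s)$ for $cs^{-2}$ iterations.

(b) Let $0<G\le s$ and $\varphi(G)\le c_1\min\{s,G/s\}$. On a problem satisfying Assumption 3.2 with $H=1$, the run stays at level $\min\{G/2,s^2/8\}$ for $cG^2(s\varphi(G))^{-3}$ iterations.

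(c) Let $\varphi(s)\le c_1$. On a piecewise linear problem, the run stays at level $s/2$ for $cs^{-2}\varphi(s)^{-4}$ iterations.

**Proof.** Take $c_1:=\min\{c_0,1/(8C),1/3\}$. In each case we bound $\hat\delta_k$ by Lemma 4.1(iv) and apply Lemma 4.2.

(a) Take $\psi\equiv0$ and $\omega=1$. Then $\hat\delta_k\le Cs$, and Lemma 4.1(ii) gives the level.

(b) Take $\omega=G/s$ and $\psi(y)=\int_0^{\max\{y,0\}}\min\{y',1\}\,dy'$. The Jacobian of $F$ is $1$-Lipschitz, and $\psi(y)=y^2/2$ on $[0,1]$.

The condition $P_k(t_k)>0$ and Lemma 4.1(iii) give
$$\psi(t_ks)<C\bar\nu s\le s^2/8=\psi(s/2).$$
Hence $t_k<\frac12$, and then $t_k^2\le2C\bar\nu/s$. Therefore
$$\hat\delta_k\lesssim\sqrt{\bar\nu/s}\;\frac{\bar\nu s}{\omega}=\frac{(\bar\nu s)^{3/2}}{G}.$$
By Lemma 4.1(ii), the residual is at least $G$ at $x_k$. On the ray, it is at least $G/2$ for $t\le\frac12$ and at least $s^2/8$ for $t\ge\frac12$.

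(c) Take $\omega=1$ and $\psi(y)=\max\{y,0\}$. Now $P_k(t_k)>0$ gives $t_k<C\bar\nu\le\frac12$, so $\hat\delta_k\lesssim\bar\nu^2s$. The level follows from Lemma 4.1(ii) and $\max\{|1-t|,t\}\ge\frac12$. $\square$

### 4.2. Lower Bounds on the Iteration Complexity

Fix a line search and a way of choosing $\xi_k$. Let $K_\varphi(\epsilon)$ be the supremum of the number of iterations of Algorithm 1 with rule $\varphi$. The supremum is taken over all admissible directions and all monotone problems, of any dimension, that satisfy Assumptions 3.1 and 3.2 with $L=H=R=1$.

**Theorem 4.1** Let $\varphi(G)=G^\lambda$ with $\lambda>0$. For every line search and all sufficiently small $\epsilon$,
$$K_\varphi(\epsilon)\gtrsim\epsilon^{-\kappa(\lambda)} .$$
For the search (2.4), $K_\varphi(\epsilon)\asymp\epsilon^{-\kappa(\lambda)}$.

**Proof.** The upper bound is Theorem 3.1(i). For the lower bound we consider the three ranges in (1.3).

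(i) If $\lambda\le1/\sqrt3$, apply Proposition 4.1(a) with $s^{1+\lambda}=2\epsilon$. It gives $K_\varphi(\epsilon)\gtrsim\epsilon^{-2/(1+\lambda)}$.

(ii) If $1/\sqrt3\le\lambda\le2/3$, take $G=\epsilon^{1/(2\lambda)}$ and $s=\sqrt\epsilon/c_1$. Then $\varphi(G)=\sqrt\epsilon=c_1s$. Since $\frac12<\frac1{2\lambda}<1$, for small $\epsilon$ we have $G\le s\le c_1$, $s\varphi(G)\le c_1G$ and $G/2>\epsilon$. Also $s^2/8>\epsilon$, because $c_1\le\frac13$. Proposition 4.1(b) gives $K_\varphi(\epsilon)\gtrsim\epsilon^{1/\lambda-3}$.

(iii) If $\lambda\ge2/3$, take $G=3\epsilon$ and $s=3\sqrt\epsilon$. For small $\epsilon$, we have $G\le s\le c_1$ and $\varphi(G)\le c_1\sqrt\epsilon=c_1\min\{s,G/s\}$. The level in Proposition 4.1(b) is $9\epsilon/8$. Hence $K_\varphi(\epsilon)\gtrsim\epsilon^{2-3(\lambda+1/2)}=\epsilon^{-(3\lambda-1/2)}$. $\square$

Problem (a) is hard when the regularization is large, and problem (b) is hard when it is small. Every regular rule is exposed to one of the two.

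**Theorem 4.2** The following hold for every line search.

(i) Every regular rule $\varphi$ satisfies
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{\,3-\sqrt3}\,K_\varphi(\epsilon)>0 .$$

(ii) Every uniformly regular family $\{\varphi_\epsilon\}$ satisfies $K_{\varphi_\epsilon}(\epsilon)\gtrsim\epsilon^{-6/5}$ for all sufficiently small $\epsilon$.

**Proof.** (i) Put $\lambda_*:=1/\sqrt3$, so that $2/(1+\lambda_*)=3-1/\lambda_*=3-\sqrt3$. Let $G>0$ be sufficiently small.

If $\varphi(G)\ge G^{\lambda_*}$, apply Proposition 4.1(a) with $s=G$. For $\epsilon:=G^{1+\lambda_*}/2$, it gives
$$K_\varphi(\epsilon)\gtrsim G^{-2}\asymp\epsilon^{-(3-\sqrt3)} .$$

If $\varphi(G)<G^{\lambda_*}$, put $s:=G^{\lambda_*}/c_1$ and $\epsilon:=s^2/9$. Since $\frac12<\lambda_*<1$, the hypotheses of Proposition 4.1(b) hold for small $G$, and its level exceeds $\epsilon$. Hence
$$K_\varphi(\epsilon)\gtrsim G^{2-6\lambda_*}\asymp\epsilon^{-(3-\sqrt3)} .$$

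In both cases $\epsilon\to0$ as $G\to0$, and the constants do not depend on $G$.

(ii) Put $G:=\epsilon^{3/5}$. For small $\epsilon$, uniform regularity gives $\varphi_\epsilon(G)\le c_1$.

If $\varphi_\epsilon(G)>\epsilon^{2/5}$, apply Proposition 4.1(a) with $s=G$. The level exceeds $\epsilon$ for $c\,\epsilon^{-6/5}$ iterations.

Otherwise put $s:=\epsilon^{2/5}/c_1$. For small $\epsilon$, we have $G\le s\le c_1$, $\varphi_\epsilon(G)\le c_1s$ and $s\varphi_\epsilon(G)\le\epsilon^{4/5}/c_1\le c_1G$. The level in Proposition 4.1(b) exceeds $\epsilon$, so $K_{\varphi_\epsilon}(\epsilon)\gtrsim\epsilon^{6/5-12/5}=\epsilon^{-6/5}$. $\square$

We finally show that Theorem 3.2 is sharp.

**Theorem 4.3** Let $\varphi(G)=G^\lambda$ with $\lambda>0$, and let $\epsilon$ be sufficiently small.

(i) For every line search, there is a monotone problem satisfying Assumption 3.1 with $L=R=1$ on which suitable matrices and admissible directions force $\gtrsim\epsilon^{-2-4\lambda}$ iterations.

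(ii) Use the search (2.5), and let $M_k$ be the Jacobian. There is a linear monotone problem in $\mathbb R^8$ with $L=R=1$ on which suitable admissible directions keep the residuals at $x_k$, $\tilde x_k$ and $z_k$ above $\epsilon$ for $\gtrsim\epsilon^{-2-4\lambda}$ iterations. If rejected trial points are also tested, a problem of the same kind still forces $\gtrsim\epsilon^{-(2+4\lambda)/(1+\lambda)}$ iterations.

**Proof.** (i) Apply Proposition 4.1(c) with $s=3\epsilon$.

(ii) Take $\psi\equiv0$ and $\omega=1$ in Lemma 4.1. The test (2.5) and Lemma 4.1(iii) give
$$\sigma_2t_kr_k^2\le P_k(t_k)\le\nu_kr_k^2 .$$
Thus $t_k\lesssim s^\lambda$, and $t_k\le\frac12$ for small $s$. By Lemma 4.1(iv), $\hat\delta_k\lesssim s^{1+2\lambda}$.

By Lemma 4.2, the bounds of Lemma 4.1(ii) therefore hold for $\gtrsim s^{-2-4\lambda}$ iterations. They give a residual of at least $s/2$ at $x_k$, $\tilde x_k$ and $z_k$, and of at least $s^{1+\lambda}$ on the whole ray. Take $s=3\epsilon$ for the first claim and $s^{1+\lambda}=2\epsilon$ for the second. $\square$

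Both exponents in part (ii) exceed $2$ for every $\lambda>0$.

**Remark 4.1** For $\lambda>1/2$, the order $\epsilon^{-2}$ fails for the method of [14] even on one fixed problem with exact solves. Take $F(x)=\mathrm ix$ on $\mathbb C$, $M_k=\mathrm i$, $\alpha=0$, $\rho=1$, and a small $x_0\ne0$.

Here $P_k(t)=\nu_kr_k^2$ and $r_k\le|x_k|$, so (2.5) forces $t_k\le\nu_k/\sigma_2\le\frac12$. Hence $|z_k|\ge|x_k|/2$ and $\delta_k\lesssim|x_k|^{1+2\lambda}$. The separating hyperplane passes through the origin, so $|x_{k+1}|^2=|x_k|^2-\delta_k^2$. It follows that $|x_{k+1}|^{-4\lambda}-|x_k|^{-4\lambda}\lesssim1$. As $\epsilon\to0$, it therefore takes $\gtrsim\epsilon^{-4\lambda}$ iterations before $x_k$ or $z_k$ is an $\epsilon$-approximate solution.

## 5 Conclusions

We have determined the worst-case order of inexact Newton-type projection methods that use residual-based regularization and a fixed positive relative tolerance. For Lipschitz monotone equations with a Lipschitz Jacobian used as the Newton matrix, the best power is $1/\sqrt3$. The best exponent over all regular rules and all line searches is $3-\sqrt3$, and it drops to $6/5$ for uniformly regular rules that depend on $\epsilon$. The original line search of Solodov and Svaiter attains both. Constant inertia and relaxation in the range (2.1) change neither exponent.

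The lower bounds in Theorems 4.1–4.3 hold for every $p\in(0,1)$, but they use the freedom in (2.2). They do not cover exact solves or vanishing tolerances, and we leave the best power in those cases open. We also do not know whether the last two branches of (1.3) are attained in a fixed dimension.
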